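\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{d_{\mathscr{L}^1_c}}
\newcommand{\TV}[1]{\lVert #1\rVert_{TV}}
\newcommand{\hmu}{\hat{\mu}_n}

\title{A Direct Proof of the Statistical Regeneration Guarantee\\ for the Wasserstein Autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chakrabarty and Das proved that a Wasserstein Autoencoder which is consistent in the latent space regenerates its input law, up to a constant margin, at the rate $\mathcal{O}(n^{-1/s})+\mathcal{O}(n^{-1/2})$. Here $s$ is any number above the upper Wasserstein dimension of that law. Their proof combines a three-term oracle inequality, a quasi-isometry property of the decoder, and the convergence rate of empirical measures in Wasserstein distance. We prove the theorem in four lines by pulling each critic back to the latent space. The argument needs none of these ingredients, removes the $n^{-1/s}$ term, and removes the distortion of the decoder from the margin. Separately, we give a self-contained proof that the original rate holds for every fixed encoder without the consistency hypothesis, with the margin determined by the population latent error.
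\end{abstract}

\section{Introduction}

The Wasserstein Autoencoder (WAE) \cite{TBGS} is a generative model built from two maps. An \emph{encoder} $E$ carries the input law $\mu$ into a latent space, where the result should resemble a prescribed law $\rho$. A \emph{decoder} $D$ carries the codes back, and its output should resemble $\mu$. Since only the empirical measure $\hmu$ of a sample is observed, one wants to know whether success in the first task implies that the regenerated law $(D\circ E)_\#\hmu$ is close to $\mu$.

The main theorem of Chakrabarty and Das \cite[Theorem 2]{CD} says that it does, provided $D$ approximates a map $T$ that transports $\rho$ to $\mu$. Their proof connects the regenerated law to $\mu$ by a chain of triangle inequalities. The chain passes through $\hmu$, which makes a dimension-dependent convergence rate necessary. It also carries the latent error through $D$, which is where the regularity of the decoder is used.

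Both steps can be avoided by replacing $D$ with $T$ at the outset. A Lipschitz critic composed with $T$ is a function on the latent space whose oscillation is at most the diameter $B$ of the data. Total variation controls the integral of every such function, however irregular. This gives the following results.

\begin{itemize}
\item The regeneration error is at most the decoder error plus $B$ times the latent error (Theorem~\ref{main}). This implies \cite[Theorem 2]{CD}, with fewer assumptions and a better rate. The proof uses only the definitions of the two distances.

\item For a fixed encoder, the conclusion of \cite[Theorem 2]{CD} holds even if latent consistency is not assumed (Theorem~\ref{pop}). Hence the Vapnik--Chervonenkis (VC) analysis by which \cite{CD} establishes that hypothesis is not needed for regeneration either. This extension plays no part in the proof of Theorem~\ref{main}.
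\end{itemize}

\section{Related Work}

The closest work is \cite{CD}, which studies the $f$-WAE objective of Husain \emph{et al.}\ \cite{HNW}. Chakrabarty, Basu and Das \cite[Theorem 4.2]{CBD} return to reconstruction under a total variation constraint, and obtain a variant that comes with a prescribed decoder network. Patrini \emph{et al.}\ \cite{Pat} transfer a latent Wasserstein error to the data space through a Lipschitz decoder. Mbacke \emph{et al.}\ \cite{MCG} prove PAC-Bayesian regeneration bounds for variational autoencoders with Lipschitz networks. Chakraborty and Bartlett \cite{CB} bound the excess risk of trained WAEs in terms of intrinsic dimension. The qualitative point that a strong mode of latent convergence can stand in for regularity of the decoder appears in their discussion of data generation \cite[Section 5.5]{CB}.

Our tools are classical. The last step in the proof of Theorem~\ref{main} is the usual argument that Wasserstein distance is at most diameter times total variation \cite{GS,Vil}. A comparison of this kind is also implicit in the encoder estimate of \cite{CD}. Theorem~\ref{pop} uses maximal coupling \cite{Lin} and Dudley's bound for empirical measures \cite{Dud,WB}. We reprove that bound in the Appendix by the multiscale method of those papers. Our contribution is the shorter route and the stronger statements it yields.

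\section{Preliminaries}

\subsection{Notations}

The input space $(\mathcal{X},c)$ and the latent space $\mathcal{Z}$ are Polish metric spaces, and all maps and measures are Borel. The input law $\mu$ has support $\mathcal{M}$, of finite diameter $B$. The latent law $\rho$ has support $\mathcal{C}$. For $X_1,\dots,X_n$ i.i.d.\ with law $\mu$, put $\hmu=\frac1n\sum_i\delta_{X_i}$.

An encoder is a Markov kernel $x\mapsto E(x)$ from $\mathcal{X}$ to $\mathcal{Z}$, acting on measures by $E_\#\gamma=\int E(x)\,d\gamma(x)$. A decoder is a map $D:\mathcal{Z}\to\mathcal{X}$, and $(D\circ E)_\#\gamma=D_\#(E_\#\gamma)$. Total variation is $\TV{P-Q}=\sup_S|P(S)-Q(S)|$, the supremum being over Borel sets.

\begin{definition}[Latent Space Consistency \cite{CD}]\label{cons}
The measure $\hmu$ is consistent up to $\lambda^*$ under $E$ if, for every $\delta\in(0,1)$, there is a constant $K_\delta$ such that for all $n$,
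\[
\mathbb{P}\Big(\TV{E_\#\hmu-\rho}\le\lambda^*+K_\delta\,n^{-1/2}\Big)\ge1-\delta .
\]
\end{definition}

In \cite{CD} this is written $\TV{E_\#\hmu-\rho}-\lambda^*=\mathcal{O}_{\mathbb{P}}(n^{-1/2})$. We need only the upper bound.

\begin{definition}[1-Upper Wasserstein Dimension \cite{WB}]\label{dim}
Let $\mathcal{N}_r(\mu,\tau)$ be the least number of closed balls of diameter $r$ whose union has $\mu$-measure at least $1-\tau$. Then\footnote{The logarithm in the numerator is missing from \cite[Definition 7]{CD}. We follow \cite{WB}, from which that definition is taken.}
\[
\delta_1^*(\mu)=\inf\Big\{s>2:\ \limsup_{r\to0}\frac{\log\mathcal{N}_r(\mu,r^{s/(s-2)})}{-\log r}\le s\Big\}.
\]
\end{definition}

\subsection{Wasserstein Duality}

As in \cite{CD}, we work with the Wasserstein distance in its dual form,
\[
\W(P,Q)=\sup_{l\in\mathscr{L}^1_c}\Big\{\int l\,dP-\int l\,dQ\Big\},
\]
where $\mathscr{L}^1_c$ is the class of $1$-Lipschitz functions on $(\mathcal{X},c)$. Adding a constant to $l$ changes nothing, so we may restrict the supremum to those $l$ with $\inf_{\mathcal{M}}l=0$. We call these functions \emph{critics}. Every critic satisfies $0\le l\le B$ on $\mathcal{M}$.

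\subsection{Problem Setup}

In \cite{CD}, both $\mu$ and $\rho$ have regular densities with compact support, and $E_\#\mu$ is supported on $\mathcal{C}$. The decoder is a quasi-isometric embedding with constant $A\ge1$. It is uniformly $\epsilon$-close to a H\"older map $T$ satisfying $T_\#\rho=\mu$. The main theorem there states that if $\hmu$ is consistent up to $\lambda^*$ under $E$, and $s>\delta_1^*(\mu)$, then
\begin{equation}\label{target}
\W\big((D\circ E)_\#\hmu,\mu\big)-\zeta^*\le\mathcal{O}(n^{-1/s})+\mathcal{O}(n^{-1/2})
\end{equation}
with probability at least $1-\delta$, for a constant $\zeta^*\ge0$.

The value of the constant matters, since $\zeta^*=B+\epsilon$ would make \eqref{target} trivial. The proof in \cite{CD} produces $AB\lambda^*$ together with a decoder error. That error is denoted $\epsilon^*$ there and treated as arbitrarily small. It is $\epsilon$ when closeness is measured in the metric $c$, as it will be here. We therefore take the theorem at full strength to be \eqref{target}, for every $\delta\in(0,1)$, with
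\begin{equation}\label{margin}
\zeta^*\le AB\lambda^*+\epsilon .
\end{equation}
We allow $\epsilon=0$, and Remark~\ref{sharp} shows that a positive $\epsilon$ cannot be left out.

\section{Theoretical Analysis}

We keep two of the hypotheses of \cite{CD}, one on each network.

\begin{assumption}\label{enc}
Almost surely, $E_\#\hmu(\mathcal{C})=1$.
\end{assumption}

This follows from \cite[Assumption 4(i)]{CD}, because $E_\#\mu(\mathcal{C})=1$ forces $E(x)(\mathcal{C})=1$ for $\mu$-almost every $x$.

\begin{assumption}\label{dec}
There is a map $T:\mathcal{C}\to\mathcal{M}$ with $T_\#\rho=\mu$ and $c(D(z),T(z))\le\epsilon$ for all $z\in\mathcal{C}$.
\end{assumption}

This is contained in \cite[Assumption 6]{CD}, which requires $D$ to be close to a continuous $T$ with $T_\#\rho=\mu$. Such a map sends $\mathcal{C}$ into $\mathcal{M}$, since $T^{-1}(\mathcal{M})$ is closed and has full $\rho$-measure. Thus the hypothesis on the decoder supplies $T$, and we invoke no existence or regularity theorem for transport maps.

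\begin{theorem}\label{main}
Under Assumptions \ref{enc} and \ref{dec}, almost surely
\begin{equation}\label{key}
\W\big((D\circ E)_\#\hmu,\mu\big)\le\epsilon+B\,\TV{E_\#\hmu-\rho}.
\end{equation}
In particular, let $\hmu$ be consistent up to $\lambda^*$ under $E$, and put $\zeta^*=B\lambda^*+\epsilon$. Then for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\W\big((D\circ E)_\#\hmu,\mu\big)-\zeta^*\le BK_\delta\,n^{-1/2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\nu_n=E_\#\hmu$. For a critic $l$, the function $g=l\circ T$ maps $\mathcal{C}$ into $[0,B]$, and satisfies $l\circ D\le g+\epsilon$ on $\mathcal{C}$ and $\int g\,d\rho=\int l\,d\mu$. Hence
\[
\int l\circ D\,d\nu_n-\int l\,d\mu
\le\epsilon+\int g\,d(\nu_n-\rho)
=\epsilon+\int_0^B(\nu_n-\rho)\{g>t\}\,dt
\le\epsilon+B\,\TV{\nu_n-\rho}.
\]
The supremum over $l$ gives \eqref{key}, and Definition~\ref{cons} gives the rest.
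\end{proof}

Since $A\ge1$, this establishes \eqref{target} and \eqref{margin} for every $s$, and the proof of \cite[Theorem 2]{CD} is complete. Inequality \eqref{key} holds sample by sample, so it also applies to networks fitted to the data.

\begin{remark}\label{sharp}
Neither coefficient in \eqref{key} can be lowered. On the real line take $\mu=\rho=\frac12(\delta_0+\delta_B)$, $T(z)=z$ and $D(z)=z+\epsilon$. For $0\le u\le\frac12$, let $E(x)=(\frac12-u)\delta_0+(\frac12+u)\delta_B$ for all $x$. The latent error is $u$, and the critic $l(x)=x$ gives equality in \eqref{key}.

The decoder error persists with densities and a bi-Lipschitz decoder. Let $\mu=\rho$ be uniform on $[0,1]$, and take $T(z)=z$, $E(x)=\rho$ and $D(z)=z+\epsilon z(1-z)$ with $0<\epsilon<1$. The latent error vanishes, while the same critic shows that the regeneration error is at least $\epsilon/6$ for every $n$.
\end{remark}

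We now go beyond the statement in \cite{CD} and remove the consistency hypothesis. There are two reasons to do so. First, \cite{CD} verifies it through VC theory, under a finite VC dimension assumption and an information preservation assumption on the encoder. Second, the hypothesis is restrictive. If $E$ is deterministic and $\rho$ has a density, then $E_\#\hmu$ is finitely supported and $\TV{E_\#\hmu-\rho}=1$. Consistency then forces $\lambda^*\ge1$, and the guarantee carries no information.

For an encoder that does not depend on the sample, we use instead the \emph{population margin}
\[
\lambda=\TV{E_\#\mu-\rho},
\]
which is the quantity constrained in the $f$-WAE problem of \cite{CD}. This loses nothing, because $\lambda\le\lambda^*$ whenever $\hmu$ is consistent up to $\lambda^*$. Indeed, choose a Borel set $S$ with $\rho(S)-E_\#\mu(S)=\lambda$. By the law of large numbers,
\[
\TV{E_\#\hmu-\rho}\ \ge\ \rho(S)-\frac1n\sum_{i=1}^nE(X_i)(S)\ \longrightarrow\ \lambda\qquad\text{almost surely.}
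\]

\begin{theorem}\label{pop}
Let Assumptions \ref{enc} and \ref{dec} hold with $E$, $D$ and $T$ not depending on the sample, and let $s>\delta_1^*(\mu)$. There is a constant $C$, depending only on $\mu$, $c$ and $s$, such that for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\W\big((D\circ E)_\#\hmu,\mu\big)-(B\lambda+\epsilon)\le Cn^{-1/s}+B\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{theorem}

Here a dimension-dependent term is unavoidable. If $\rho=\mu$ and $E$, $D$, $T$ are identity maps, the left side is $\W(\hmu,\mu)$, which is at least of order $n^{-1/d}$ for the uniform law on $[0,1]^d$ \cite{Dud}. We control this term by the following lemma, proved in the Appendix.

\begin{lemma}[Dudley \cite{Dud}; see also \cite{WB}]\label{rate}
If $s>\delta_1^*(\mu)$, there is $C=C(\mu,c,s)$ such that $\mathbb{E}\,\W(\hmu,\mu)\le Cn^{-1/s}$ for all $n\ge1$.
\end{lemma}

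We also use McDiarmid's inequality \cite{McD}: if a function $F$ of $n$ independent variables changes by at most $b$ when any one variable is changed, then $\mathbb{P}(F>\mathbb{E}F+t)\le\exp\{-2t^2/(nb^2)\}$ for $t>0$.

\begin{proof}[Proof of Theorem \ref{pop}]
Put $\nu=E_\#\mu$. Independently for each $i$, draw a code $Z_i\sim E(X_i)$, which has law $\nu$, and correct it as follows. With probability $\frac{d(\nu\wedge\rho)}{d\nu}(Z_i)$ set $Z_i'=Z_i$. Otherwise, which happens with total probability $\lambda$, draw $Z_i'$ from $(\rho-\nu)^+/\lambda$. The $Z_i'$ are i.i.d.\ with law $\nu\wedge\rho+(\rho-\nu)^+=\rho$. Therefore the empirical measure $\tilde\mu_n$ of the points $T(Z_i')$ has the same distribution as $\hmu$.

For every critic $l$,
\[
\frac1n\sum_{i=1}^n l(T(Z_i))-\int l\,d\mu\le\frac Bn\sum_{i=1}^n1_{\{Z_i\ne Z_i'\}}+\W(\tilde\mu_n,\mu).
\]
Integrate over all $Z_i,Z_i'$ with the sample held fixed, take the supremum over $l$, and then integrate over the sample. Writing $F=\W((T\circ E)_\#\hmu,\mu)$ and using Lemma~\ref{rate}, we get
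\[
\mathbb{E}F\le B\lambda+Cn^{-1/s}.
\]
Changing one $X_i$ within the full-measure set $\{x:E(x)(\mathcal{C})=1\}$ changes $\frac1n\sum_j\int l\circ T\,dE(X_j)$ by at most $B/n$ for every critic. Hence it changes $F$ by at most $B/n$. By McDiarmid's inequality, $F\le\mathbb{E}F+B\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$. Finally, $l\circ D\le l\circ T+\epsilon$ on $\mathcal{C}$, so the regeneration error is at most $F+\epsilon$.
\end{proof}

\begin{remark}
The constant $C$ does not depend on the networks. Suppose that $\delta_1^*(\mu)<\infty$, and that the networks vary with $n$ so that $\lambda\to0$ and $\epsilon\to0$. Theorem~\ref{pop} with $\delta=n^{-2}$ and the Borel--Cantelli lemma show that the regeneration error tends to zero almost surely. This recovers the weak convergence noted after \cite[Theorem 2]{CD}, and it covers deterministic encoders.
\end{remark}

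\section{Conclusion}

The regeneration theorem of \cite{CD} follows from the fact that a critic composed with the transport map takes values in $[0,B]$. Under latent consistency, the regeneration error inherits the latent rate, and neither the dimension of the data nor the geometry of the decoder contributes a further term. The dimension enters when the latent error is measured at the population level, and in that case one coupling gives the original rate.

\section{Future Work}

Theorem~\ref{pop} treats encoders chosen independently of the sample. A version that is uniform over a class of encoders would call for some control of the size of that class. Also, both theorems compare distributions, and they do not control the pointwise reconstruction loss of \cite{TBGS}. For $\mu=\rho$ uniform on $[0,1]$, with $D=T$ the identity and $E(x)=\rho$, the regeneration error is $0$ while the pointwise loss is $1/3$. A useful bound on that loss needs a further hypothesis linking the encoder to the decoder.

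\appendix
\section{Appendix}

The lemma proved here is used only in Theorem~\ref{pop}.

\begin{proof}[Proof of Lemma \ref{rate}]
Put $a=s/(s-2)>1$, and choose $s'\in(2,s)$ belonging to the set in Definition~\ref{dim}. Since $s'/(s'-2)>a$, all sufficiently small $t>0$ satisfy
\begin{equation}\label{cover}
\mathcal{N}_t(\mu,t^a)\le\mathcal{N}_t(\mu,t^{s'/(s'-2)})\le t^{-s}.
\end{equation}
Let $r=n^{-1/s}$ and $r_k=2^kr$, and let $m\ge0$ be the largest integer with $r_m^a\le r$. As $\W(\hmu,\mu)\le B$, finitely many values of $n$ can be absorbed into $C$. We may thus assume that $2r<1$ and that \eqref{cover} holds at $t=r_0,\dots,r_m$.

For $0\le k\le m$, let $S_k$ be a union of at most $r_k^{-s}$ balls of diameter $r_k$ with $\mu(S_k)\ge1-r_k^a$. The set $S=\mathcal{M}\cap S_0\cap\dots\cap S_m$ satisfies
\[
\mu(\mathcal{M}\setminus S)\le\sum_{k=0}^m r_k^a\le2r<1.
\]
Pick a point of $S$ in each level-$k$ ball that meets $S$, and send each $x\in S$ to the point picked in the first such ball containing $x$. This defines a map $p_k:S\to S$ with at most $r_k^{-s}$ values and $c(x,p_k(x))\le r_k$. Extend $p_0$ to $\mathcal{M}$ by sending $\mathcal{M}\setminus S$ to one of its values, and put $q_k=p_k\circ\dots\circ p_0$.

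Let $V_k=\sum_y|(\hmu-\mu)\{q_k=y\}|$, summed over the values of $q_k$. The binomial variance formula and the Cauchy--Schwarz inequality give
\[
\mathbb{E}V_k\le\sum_y\sqrt{\mu\{q_k=y\}/n}\le\sqrt{r_k^{-s}/n}=(r/r_k)^{s/2}=2^{-ks/2}.
\]
On $\mathcal{M}$, write a critic as
\[
l=(l-l\circ q_0)+\sum_{k=0}^{m-1}(l\circ q_k-l\circ q_{k+1})+l\circ q_m .
\]
The $k$-th summand is a function of $q_k$, bounded in absolute value by $r_{k+1}$. The last term is a function of $q_m$, bounded by $B$. Integrating against $\hmu-\mu$ and taking the supremum over $l$,
\[
\W(\hmu,\mu)\le\int c(x,q_0(x))\,d(\hmu+\mu)(x)+\sum_{k=0}^{m-1}r_{k+1}V_k+BV_m .
\]
The integral has expectation at most $2(r+2Br)$. The sum has expectation at most $2r\sum_{k\ge0}2^{-k(s/2-1)}$, and this series converges because $s>2$. By the maximality of $m$ we have $2r_m>r^{1/a}=r^{1-2/s}$, so $\mathbb{E}V_m\le(r/r_m)^{s/2}\le2^{s/2}r$. Each of the three expectations is thus at most a constant times $r=n^{-1/s}$.
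\end{proof}

\end{document}
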